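# On Minimax Families beyond Matroid Intersection and Matching

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Faragó asked for families of independence systems, other than pairs of matroids, whose common independent sets obey an Edmonds-type minimax formula. We give three partition matroids on $n$ elements which obey the formula, but whose weighted intersection problem cannot be assembled from small instances of two-matroid intersection and nonbipartite matching. Precisely, every fixed monotone composition of such instances which starts from affine functions of the weights and returns the exact optimum has size $2^{\Omega(n)}$. The same bound holds for the minimum source–sink cut in the complete network on $n$ nodes. For a graph with a source and a sink joined to all its vertices, the size needed is always exponential in a fixed positive power of the treewidth.

## 1. Introduction

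Much of combinatorial optimization rests on two theorems of Edmonds, one on matchings [2] and one on the intersection of two matroids [3]. Faragó [4] extended the formula of the second theorem to arbitrary families of independence systems and called its validity the *minimax property*. He observed that it yields a polynomial algorithm whenever the individual weighted rank functions are computable in polynomial time. He closed by asking whether there are good examples beyond the case of two matroids.

Taken literally, the question has classical answers, such as the stable sets of a bipartite graph. The difficulty is to show that an example is really beyond two matroids. A problem may turn into matroid intersection once auxiliary elements are added. It may also be solved by taking the best of many such instances, or by a dynamic program which uses the optima of some instances as the weights of others. We prove that, for a minimax family of just three partition matroids, all these devices together require exponential size. This remains true if polymatroid intersection and nonbipartite matching are allowed as subroutines. The obstacle is the minimum cut problem.

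Earlier lower bounds of this kind fall into two groups. The first concerns dynamic programs without such subroutines. Jerrum and Snir [13] treated $(\max,+)$ circuits, Korhonen [15] proved bounds in terms of treewidth for such circuits computing maximum weight stable sets, and Fiorini and Pashkovich [6] treated projections of uncapacitated flows. These models already need exponential size for bipartite perfect matching [6, 13].

The second group rests on lower bounds for linear extended formulations [5, 16]. In this way Grochow [9] treated monotone projections of the permanent, and Hertrich and Loho [11] treated monotone and input convex neural networks. That method cannot work here. The polytope of our example has only $O(n)$ facets, whereas a single matching subroutine has exponential extension complexity [16].

From the first group we borrow the idea of fixing one gate which serves many solutions. The new ingredient is a way of taking that gate apart. The difference of two common bases, or of two perfect matchings, can be built up from pieces whose relevant objective values come from a short list (Lemma 1). Cuts in a well connected graph admit no such decomposition (Lemma 2).

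## 2. Definitions, problem statement

Let $\mathcal F_1,\dots,\mathcal F_m$ be independence systems on a set $S$ of $n$ elements. Their *weighted rank functions* are $r_i(w)=\max\{w(A):A\in\mathcal F_i\}$, and we put
$$r(w)=\max\{w(A):A\in\mathcal F_1\cap\dots\cap\mathcal F_m\}.$$
The family has the *minimax property* if, for every $w\in\mathbb Z_+^S$,
$$r(w)=\min\{r_1(x_1)+\dots+r_m(x_m):\ x_i\in\mathbb Z_+^S,\ x_1+\dots+x_m=w\}.\tag{1}$$
The inequality $\le$ always holds. We shall verify (1) directly, and do not rely on the parity criterion stated in [4].

We write $\chi_A$ for the characteristic vector of $A$, and $\delta(X)$ for the set of edges with exactly one end in $X$. A *base polytope* is a set
$$\{y\in\mathbb R_+^E:\ y(A)\le\rho(A)\ \ (A\subseteq E),\ \ y(E)=\rho(E)\},$$
where $\rho$ is real-valued, nondecreasing and submodular, with $\rho(\emptyset)=0$. Call a nonempty polytope $Q\subseteq\mathbb R_+^E$, $E\ne\emptyset$, *classical* if it is either

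(a) the intersection of two base polytopes, or

(b) the convex hull of the perfect matchings of a simple graph with edge set $E$.

By [3], the convex hull of the common bases of two matroids is of type (a).

**Definition.** *A* scheme *is a finite sequence $f_1,f_2,\dots$ of real functions of an input vector, called* steps. *Each step is either an affine function or has the form*
$$f_i=\max\Big\{\sum_{e\in E_i}y_e\,f_{i(e)}:\ y\in Q_i\Big\},\tag{2}$$
*where $Q_i\subseteq\mathbb R_+^{E_i}$ is classical and $i(e)<i$ for all $e\in E_i$. The last step is the* output. *The* size *is the number of affine steps plus $\sum_i|E_i|$.*

The polytopes and the indices $i(e)$ do not depend on the input. There is no restriction on the real coefficients, and the matroids need not have short descriptions.

Nonnegative linear combinations (take $Q_i$ to be a point) and maxima (take a simplex) are steps of type (a). Maximum weight common independent sets and maximum weight matchings are also available, after the usual addition of linearly many elements of weight zero. Schemes are *monotone*: the inputs may enter with any signs, but a computed optimum is never subtracted.

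A scheme *computes* $r$ if its output equals $r$ on $[0,1]^S$. Lower bounds for this notion also apply to schemes which are correct on $\mathbb Z_+^S$. Indeed, deleting the constant terms changes the output by a bounded amount and makes it positively homogeneous, so by continuity it becomes correct on $\mathbb R_+^S$.

Our problem is whether, for every minimax family of a few matroids, $r$ is computed by a small scheme. We approach it through the following function of a graph $H=(V,E(H))$:
$$\varphi_H(a,c)=\max_{X\subseteq V}\big(a(X)-c(\delta(X))\big)\qquad\big(a\in[-1,1]^V,\ c\in[0,1]^{E(H)}\big).\tag{3}$$
A scheme *computes* $\varphi_H$ if it is correct on this box.

Give the edges of $H$ the capacities $c$, and join each $v\in V$ to a source with capacity $1+a_v$ and to a sink with capacity $1$. The minimum cut of this network has value $|V|+a(V)-\varphi_H(a,c)$. Hence lower bounds for $\varphi_H$ apply, up to an additive constant, to the minimum cut value, with minima in place of the maxima in (2).

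## 3. Results

**Theorem 1.** *There is a constant $\alpha>0$ such that, for every sufficiently large $n$, some three partition matroids on $n$ elements have the minimax property, while every scheme computing their function $r$ has size at least $2^{\alpha n}$. Their common independent sets are the stable sets of a bipartite graph of maximum degree three.*

Listing all common independent sets gives a scheme of size at most $2^{n+1}$, so only the constant $\alpha$ can be improved. The proof needs two lemmas.

Let $Q\subseteq\mathbb R_+^E$ be classical, let $y^0$ be a vertex of $Q$, and let $(b_j)_{j\in J}$ be a nonempty finite family of objective vectors, each maximized over $Q$ at $y^0$. Given a set $\Gamma\subseteq\mathbb R^J$ and a vertex $y$ of $Q$, we use the following terms.

- A vector $z\in\mathbb R^E$ has the *label* $\gamma\in\Gamma$ if $\operatorname{supp}z\subseteq\operatorname{supp}(y-y^0)$ and $b_jz=\gamma(j)$ for every $j$ such that $y$ maximizes $b_j$ over $Q$. A vector may have several labels.
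- *Pieces* are defined recursively. The vectors $0$ and $\pm\chi_e$, for $e\in\operatorname{supp}(y-y^0)$, are pieces. A sum of three pieces is a piece provided that it has a label.

**Lemma 1.** *There is a set $\Gamma$ of size $(2|J||E|)^{O(1)}$, containing $0$ and the vectors $\pm(b_j(e))_{j\in J}$ for $e\in E$, such that for every vertex $y$ of $Q$ the difference $y-y^0$ is a linear combination of pieces with label $0$.*

**Proof.** *Type (a).* Let $Q=B_1\cap B_2$. The normal cone of an intersection of two polyhedra is the sum of their normal cones. So $b_j=b_j^1+b_j^2$, where $y^0$ maximizes $b_j^i$ over $B_i$. (For matroids this is Frank's weight splitting [7].) Let $\Gamma$ consist of $0$ and all vectors
$$\big(\pm b_j^i(e)\pm b_j^{i'}(e')\big)_{j\in J}\qquad(e,e'\in E;\ \ i,i'\in\{1,2\}).$$

Fix $y$, and let $E^+$ and $E^-$ be the sets where $y-y^0$ is positive and negative. The cone of feasible directions at a point of a base polytope is generated by the vectors $\chi_e-\chi_{e'}$ which it contains [8, Section 3.3]. Regard such a representation of $y-y^0$ as a flow, decompose it into paths and circuits, and add up the vectors along each path. For $i=1,2$ we obtain
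$$y-y^0=\sum_{e\in E^+,\ e'\in E^-}\lambda_i(e,e')(\chi_e-\chi_{e'}),\qquad\lambda_i\ge0,$$
where only feasible directions of $B_i$ at $y^0$ occur. Thus $\lambda_i(e,e')>0$ implies $b_j^i(e)\le b_j^i(e')$. If $y$ maximizes $b_j$, then $b_j(y-y^0)=0$, and all these inequalities are equalities.

Form a digraph with arcs $e\to e'$ of weight $\lambda_1(e,e')$ and arcs $e'\to e$ of weight $\lambda_2(e,e')$. The weights form a circulation which passes $|y_e-y_e^0|$ units through each $e$. For a directed path or circuit $C$ in its support, let $z_C$ be $+1$ on the nodes of $C$ in $E^+$, $-1$ on those in $E^-$, and $0$ elsewhere. Then $y-y^0$ is a combination of the vectors $z_C$ of circuits.

Suppose that $y$ maximizes $b_j$, and expand $b_jz_C$ using $b_j=b_j^1+b_j^2$. The two kinds of arcs alternate, and an arc of the $i$th kind cancels the $b_j^i$-terms of its ends. For a path one term remains at each end, and for a circuit nothing remains. Thus every path has a label, and every circuit has label $0$. Adding one node at a time shows that all these vectors are pieces.

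*Type (b).* Let $y^0=\chi_{M^0}$. By Edmonds' theorem [2], $Q$ is described by $y\ge0$, the degree equations, and the inequalities $y(\delta(U))\ge1$ for odd node sets $U$. Duality and Carathéodory's theorem give
$$b_j=\sum_U\lambda_{jU}\,\chi_{\delta(U)}-\pi_j,\qquad\pi_j\ge0,$$
with at most $|E|$ nonzero coefficients $\lambda_{jU}$ for each $j$. Moreover, every perfect matching maximizing $b_j$ avoids $\operatorname{supp}\pi_j$ and has exactly one edge in $\delta(U)$ whenever $\lambda_{jU}\ne0$.

Let $\mathcal U$ consist of the sets occurring here, the singletons, and the complements of all these. The graph has at most $2|E|$ nodes, so $|\mathcal U|\le6|J||E|$. For $U\in\mathcal U$ let $m_U$ be the unique edge of $M^0$ in $\delta(U)$.

Let $y=\chi_M$, and let $C=v_0v_1\dots v_L$, $v_L=v_0$, be a circuit of $M\triangle M^0$. Call $U\in\mathcal U$ *tight* if $|M\cap\delta(U)|=1$. If $z$ is supported on $C$ and $M$ maximizes $b_j$, then
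$$b_jz=\sum_U\lambda_{jU}\,z(\delta(U)),\tag{4}$$
and only tight sets occur in this sum.

For tight $U$, either $C$ has no edge in $\delta(U)$, or it has exactly two, namely $m_U$ and an edge of $M$. In the latter case the side of the cut not containing $v_0$ meets $C$ in the nodes indexed by a subinterval of $[1,L-1]$. We call this interval the *trace* of $U$.

A *window* is a nonempty interval $[l,h]\subseteq[1,L-1]$ such that
$$\{v_l,\dots,v_h\}=V(C)\cap(R_1\setminus R_2)\quad\text{for some }R_1,R_2\in\mathcal U\cup\{\emptyset\}.$$
Every trace is a window, including $[1,L-1]$, the trace of $\{v_0\}$. So is any nonempty interval which is a difference of two traces.

Fix a window $[l,h]$. A trace is *inner* if it lies in $[l+1,h-1]$. An index $t\in[l,h]$ is a *stop* if it lies in no inner trace, or if it is the right end of an inclusionwise maximal inner trace. In the second case choose $R_3\in\mathcal U$ meeting $C$ exactly in the nodes of that trace. In the first case put $R_3=\emptyset$. Both $l$ and $h$ are stops.

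Let $z[l,t]$ be the restriction of $y-y^0$ to the path $v_l\dots v_t$. We claim that, for a stop $t$ and a tight set $U$, the number $z[l,t](\delta(U))$ is determined by $U$, $M^0$ and the tuple
$$(R_1,R_2,R_3,v_l,v_t,v_{t+1},v_h).\tag{5}$$
If $U$ does not separate $v_l$ from $v_t$, the number is $0$. Otherwise the path contains exactly one edge $e$ of $\delta(U)$, and the number is $-1$ if $e=m_U$ and $+1$ if not. There are three cases.

1. $U$ separates $v_l$ from $v_h$. Then $e$ is the only edge of $\delta(U)$ on $v_l\dots v_h$. So $e=m_U$ if and only if both ends of $m_U$ lie in $R_1\setminus R_2$.
2. $U$ does not separate $v_l$ from $v_h$, but separates $v_t$ from $v_{t+1}$. Then the second edge of $C$ in $\delta(U)$ is $v_tv_{t+1}$. So $e=m_U$ if and only if $v_tv_{t+1}\notin M^0$.
3. $U$ separates neither pair. Then its trace is inner and contains $t$ and $t+1$. Hence $R_3\neq\emptyset$, and by maximality the trace of $U$ begins strictly after the trace of $R_3$ begins. Thus $e$ has both ends in $R_3$, while the second edge does not. So $e=m_U$ if and only if both ends of $m_U$ lie in $R_3$.

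This proves the claim. The rules just given can be applied formally to any tuple of three sets from $\mathcal U\cup\{\emptyset\}$ and four nodes, and they produce numbers $\zeta(U)$ for all $U\in\mathcal U$. For each tuple put the vector $(\sum_U\lambda_{jU}\zeta(U))_{j\in J}$ into $\Gamma$, and add the vectors prescribed in the lemma. The resulting set has the required size and does not depend on $M$. By (4), $z[l,t]$ has a label whenever $t$ is a stop.

We next show that $z[l,t]$ is a piece for every stop $t$, by induction on the length of the window and then on $t$. We have $z[l,l]=0$. For consecutive stops $t<t'$,
$$z[l,t']=z[l,t]\pm\chi_{v_tv_{t+1}}+z[t+1,t'].$$
If $t'=t+1$, the last term vanishes. Otherwise $t+1$ lies in a maximal inner trace. Its right end is a stop, and hence is at least $t'$. Therefore the stop $t'$ lies in an inner trace, and so it is the right end of a maximal inner trace $I$. Maximal inner traces are ordered in the same way by their left ends as by their right ends, so $t+1\in I$.

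If $t\notin I$, then $[t+1,t']=I$. If $t\in I$, then $t$ is the right end of another maximal inner trace $I'$, and $[t+1,t']=I\setminus I'$. In both cases $[t+1,t']$ is a shorter window, which completes the induction.

Finally, the restriction of $y-y^0$ to $C$ is the sum of $z[1,L-1]$ and two signed unit vectors. It has label $0$ by (4), so it is a piece. Summing over the circuits of $M\triangle M^0$ gives $y-y^0$. ■

Call a vertex set $D$ of $H$ *$(k,d)$-robust* if to every $Z\subseteq V$ with $|Z|\le k$ one can assign the vertex set $\beta(Z)$ of a component of $H[D\setminus Z]$ so that
$$|\beta(Z)|\ge d,\qquad\text{and}\qquad\beta(Z')\subseteq\beta(Z)\ \text{ whenever }Z\subseteq Z'.$$
This is a haven in the sense of Seymour and Thomas [17], with a size requirement.

**Lemma 2.** *For every $\eta\in(0,\frac12]$ there are $\alpha>0$ and $k_0$ with the following property. Let $H=(V,E(H))$ be a graph, let $k\ge k_0$ and $1\le d\le|V|$, and let $X$ be a random subset of $V$. Assume that*

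*(i) the law of $X$ is a mixture of laws in which the vertices are chosen independently, with probabilities in $[\eta,1-\eta]$;*

*(ii) $H-Z$ has a component with more than $|V|-d$ vertices whenever $|Z|\le k$;*

*(iii) for an independent copy $Y$ of $X$, the set $X\setminus Y$ is $(k,d)$-robust with probability at least $1-2^{-k}$.*

*Then every scheme computing $\varphi_H$ has size at least $2^{\alpha k}/|V|$.*

**Proof.** Suppose that a scheme has size $N<2^{\alpha k}/|V|$, where $\alpha$ is small and $k$ is large in terms of $\eta$. Put
$$s=\lfloor k/9\rfloor,\qquad\theta=(1-\eta^2)^s.$$

*Test inputs.* We use the input $0$ and the inputs
$$\tau_v^+=(\chi_v,0),\qquad\tau_v^-=(-\chi_v,0),\qquad\tau_{uv}=(\chi_u-\chi_v,\ \chi_{\{uv\}}),$$
the last for both orderings of each edge. For $X\subseteq V$ let $T(X)$ consist of $0$, the inputs $\tau_v^+$ with $v\in X$, the inputs $\tau_v^-$ with $v\notin X$, and the inputs $\tau_{uv},\tau_{vu}$ for the edges $uv\notin\delta(X)$. The set $X$ attains the maximum in (3) at every point of $T(X)$. Hence the value of $\varphi_H$ at the barycentre of $T(X)$ equals its mean over $T(X)$.

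We define affine functions $p_i^X\le f_i$ which agree with $f_i$ at this barycentre. For an affine step let $p_i^X=f_i$. For a step (2), choose a vertex $y^{i,X}$ of $Q_i$ which is optimal at the barycentre, and put
$$p_i^X=\sum_e y_e^{i,X}\,p_{i(e)}^X.$$
Declare the output *active for $X$*. Recursively, declare $i(e)$ active for $X$ whenever $i$ is active and $y_e^{i,X}>0$.

For every active step $i$,
$$p_i^X(\tau)=f_i(\tau)\qquad(\tau\in T(X)).\tag{6}$$
For the output this holds because $p_i^X\le f_i$ and the two functions have the same mean over $T(X)$. If it holds for a step (2), then
$$f_i(\tau)=\sum_ey_e^{i,X}p_{i(e)}^X(\tau)\le\sum_ey_e^{i,X}f_{i(e)}(\tau)\le f_i(\tau).$$
So (6) passes to each $i(e)$ with $y_e^{i,X}>0$. The same chain shows that, for an active step (2),
$$y^{i,X}\text{ maximizes }\big(f_{i(e)}(\tau)\big)_{e\in E_i}\text{ over }Q_i\qquad(\tau\in T(X)).\tag{7}$$

For any function $\psi$ defined at the inputs concerned, write
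$$\psi'(v)=\psi(0)-\psi(\tau_v^-),\qquad\psi'(u,v)=\tfrac12\big(\psi(\tau_{uv})-\psi(\tau_{vu})\big).$$
If $\psi$ is affine, then $\psi'(v)$ is the coefficient of $a_v$, and $\psi'(u,v)=\psi'(u)-\psi'(v)$. Put
$$\kappa_i(v)=f_i(\tau_v^+)+f_i(\tau_v^-)-2f_i(0).$$
If $i$ is active for $X$, then (6) gives
$$(p_i^X)'(v)=f_i'(v)+\kappa_i(v)\chi_X(v).\tag{8}$$
It also gives $(p_i^X)'(u)-(p_i^X)'(v)=f_i'(u,v)$ for every edge $uv\notin\delta(X)$. Comparing these equations for two sets, we obtain:

(∗) If $i$ is active for both $X$ and $Y$, then $\kappa_i(u)=\kappa_i(v)$ for every edge $uv$ inside $X\setminus Y$.

*A critical step.* Call $i$ *wide* if $\kappa_i$ is nonzero at $d$ or more vertices. Affine steps have $\kappa_i\equiv0$. The output has $\kappa_i\equiv1$ and is wide. Assign to each $X$ its first active wide step. Some step $g$, necessarily of the form (2), is assigned to a family $\mathcal X$ of sets having probability at least $1/N$.

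Consider an edge $uv$ with $\kappa_g(u)\ne\kappa_g(v)$. By (∗), either no member of $\mathcal X$ contains both its ends, or no member avoids both. If there were $s$ disjoint edges of this kind, (i) would give $1/N\le\theta$, which is false. So fewer than $2s$ vertices cover these edges. By (ii), $\kappa_g$ is constant on more than $|V|-d$ vertices. The constant is nonzero because $g$ is wide. Therefore
$$\kappa_g\text{ has fewer than }d\text{ zeros.}\tag{9}$$
We shall contradict this.

*A typical pair.* For each $Y\in\mathcal X$ apply Lemma 1 to $Q_g$, with $y^0=y^{g,Y}$, $J=T(Y)$ and $b_\tau=(f_{g(e)}(\tau))_e$. This is allowed by (7). The resulting set $\Gamma$ depends only on $Y$ and has size $(2N|V|)^{O(1)}$.

Each $\gamma\in\Gamma$ is a function on $T(Y)$, so $\gamma'$ is defined on the vertices and edges of $H-Y$. Call an edge $uv$ of $H-Y$ *defective for $\gamma$* if $\gamma'(u,v)\ne\gamma'(u)-\gamma'(v)$. Consider two conditions on $X$.

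(A) If $\gamma\in\Gamma$ has $s$ disjoint defective edges, then some defective edge of $\gamma$ has both ends outside $X$.

(B) If $\gamma,\gamma_1,\gamma_2,\gamma_3\in\Gamma$ and $\gamma_1'+\gamma_2'+\gamma_3'-\gamma'$ is nonzero at $s$ or more vertices of $V\setminus Y$, then it is nonzero at some vertex outside $X\cup Y$.

By (i), for fixed $Y$ these conditions fail with probability at most $2|\Gamma|^4\theta$. Two independent samples both lie in $\mathcal X$ with probability at least $N^{-2}$. For small $\alpha$ and large $k$ this exceeds $2\max_Y|\Gamma|^4\theta+2^{-k}$. Hence we can fix $X,Y\in\mathcal X$ such that (A) and (B) hold and $D=X\setminus Y$ is $(k,d)$-robust, with assignment $\beta$.

*Following the pieces.* Write $y=y^{g,X}$ and $y^0=y^{g,Y}$. If $y_e>0$ or $y_e^0>0$, then $g(e)$ is active for $X$ or for $Y$, respectively. Since it precedes $g$, it is not wide. For $z$ supported on $\operatorname{supp}(y-y^0)$ define the affine function
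$$p_z=\sum_{e:\ y_e>y_e^0}z_e\,p_{g(e)}^X+\sum_{e:\ y_e<y_e^0}z_e\,p_{g(e)}^Y.$$

Let $z$ have the label $\gamma$. By (6) and (7), $p_z(\tau)=b_\tau z=\gamma(\tau)$ for all $\tau\in T(X)\cap T(Y)$. Consequently the function $q=p_z'-\gamma'$ on $V\setminus Y$ vanishes outside $X\cup Y$. Also,
$$q(u)-q(v)=\gamma'(u,v)-\gamma'(u)+\gamma'(v)$$
for every edge $uv$ of $H-Y$ which is not in $\delta(X)$.

It follows that no defective edge has both ends outside $X$. By (A), the defective edges of $\gamma$ are covered by a set $Z_\gamma$ of fewer than $2s$ vertices. For $\gamma=0$ we take $Z_0=\emptyset$. The last equation now shows that $q$ is constant on $\beta(Z_\gamma)$. Call the pair $(z,\gamma)$ *null* if this constant is zero.

We claim that every piece is null with each of its labels. The pair $(0,0)$ is null. The vector $\pm\chi_e$ has the label $\pm(f_{g(e)}(\tau))_\tau$. For this label, (8) shows that the support of $q$ lies in that of $\kappa_{g(e)}$, which has fewer than $d\le|\beta(Z_\gamma)|$ vertices. So this pair is null too.

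Now let $(z_i,\gamma_i)$, $i=1,2,3$, be null pairs with functions $q_i$, and let $\gamma$ be any label of $z=z_1+z_2+z_3$. Then
$$q=q_1+q_2+q_3+(\gamma_1'+\gamma_2'+\gamma_3'-\gamma').$$
The bracket vanishes outside $X\cup Y$, since the other four functions do. By (B), its support has fewer than $s$ vertices. Let $Z$ be the union of this support with $Z_\gamma,Z_{\gamma_1},Z_{\gamma_2},Z_{\gamma_3}$. Then $|Z|<9s\le k$, and $q$ vanishes on the nonempty set $\beta(Z)\subseteq\beta(Z_\gamma)$. So $(z,\gamma)$ is null. The case $z_2=z_3=0$ allows a change of label, and the claim follows by induction.

In particular $p_z'$ vanishes on $\beta(\emptyset)$ for every piece $z$ with label $0$. By Lemma 1 and linearity, so does $p_{y-y^0}'$. Finally,
$$p_g^X-p_g^Y=p_{y-y^0}+\sum_e\min(y_e,y_e^0)\big(p_{g(e)}^X-p_{g(e)}^Y\big).$$
Taking the coefficient of $a_v$ and using (8), we get
$$\kappa_g(v)=\sum_e\min(y_e,y_e^0)\,\kappa_{g(e)}(v)\qquad(v\in\beta(\emptyset)).$$
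If $\min(y_e,y_e^0)>0$, then $g(e)$ is active for both $X$ and $Y$. By (∗), $\kappa_{g(e)}$ is constant on $\beta(\emptyset)$, and the constant is zero because $g(e)$ is not wide. Thus $\kappa_g$ vanishes on $\beta(\emptyset)$, which has at least $d$ vertices. This contradicts (9). ■

**Proof of Theorem 1.** Call a graph on $\nu$ vertices *well joined* if any two disjoint sets of at least $\nu/200$ vertices are joined by an edge. There are such graphs with $O(\nu)$ edges and no isolated vertices. Indeed, $80000\nu$ independent random pairs of vertices all fail to join two given sets with probability at most $e^{-2\nu}$, and there are at most $3^\nu$ choices of the two sets. Discard loops and repetitions, and add a Hamiltonian path.

Let $H$ be well joined, and put $k=\nu/200$ and $d=\nu/10$. For every vertex set $W$ with $|W|\ge3k$, some component of $H[W]$ misses fewer than $k$ vertices of $W$. Otherwise the components could be divided into two groups with at least $k$ vertices each. This gives (ii) of Lemma 2. It also shows that every $D$ with $|D|\ge\nu/5$ is $(k,d)$-robust, with $\beta(Z)$ the largest component of $H[D\setminus Z]$.

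For independent uniform subsets $X,Y$, Hoeffding's inequality shows that $|X\setminus Y|\ge\nu/5$ with probability at least $1-e^{-k}$. By Lemma 2,
$$\text{every scheme computing }\varphi_H\text{ has size }2^{\Omega(\nu)}.\tag{10}$$

Now take a well joined $H$ with $O(\nu)$ edges and no isolated vertices, and construct a graph $G$. Replace each $v\in V$ by a path $P_v$ with $2\deg v$ vertices, coloured alternately black and white. For each edge $e=uv$ add a white vertex $t_e$, adjacent to one black vertex of $P_u$ and one of $P_v$, using each black vertex once. Then $G$ is bipartite, has maximum degree three, and has $5|E(H)|=\Theta(\nu)$ vertices. Let $S$ be its vertex set.

By König's theorem the edges of $G$ split into three matchings. Let $\mathcal F_i$ consist of the sets containing at most one end of each edge of the $i$th matching. These are partition matroids, and their common independent sets are the stable sets of $G$.

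Let $w\in\mathbb Z_+^S$. The incidence matrix of $G$ is totally unimodular. Hence there are integers $\mu_e\ge0$ on the edges of $G$ with $\sum_{e\ni x}\mu_e\ge w_x$ for all $x\in S$ and $\sum_e\mu_e=r(w)$. Let $x_i$ give the value $\mu_e$ to both ends of each edge $e$ of the $i$th matching, and $0$ to all other vertices. Then $\sum_ir_i(x_i)=r(w)$ and $\sum_ix_i\ge w$. Decreasing the $x_i$ until their sum is $w$ proves (1).

It remains to obtain $\varphi_H$ from $r$. Put $K=|V|+4|E(H)|+1$, and define nonnegative weights $w(a,c)$ as follows.

- Each vertex of $P_v$ receives $K$ times its degree in $P_v$.
- One black vertex of $P_v$ receives in addition $a_v+c(\delta(\{v\}))$.
- The vertex $t_e$ receives $2c_e$.

A stable set earns $K$ for each path edge it covers. By the choice of $K$, an optimal stable set covers all path edges, and so contains one whole colour class of each $P_v$. Let $X$ be the set of those $v$ for which this class is black. Then $t_e$ can be added exactly when $e$ has no end in $X$. The total weight of these vertices is
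$$2c(E(H))-\sum_{v\in X}c(\delta(\{v\}))-c(\delta(X)).$$
If $\Pi$ denotes the number of path edges, it follows that
$$r(w(a,c))=K\Pi+2c(E(H))+\varphi_H(a,c).$$
The map $w(a,c)$ is affine and bounded, and $r$ is positively homogeneous. After scaling, a scheme of size $N$ for $r$ therefore gives one of size $N+O(1)$ for $\varphi_H$. By (10), $N\ge2^{\Omega(|S|)}$.

To reach any large $n$, take $\nu$ to be a small constant multiple of $n$ and add isolated vertices to $G$. These are free in all three matroids and contribute equally to the two sides of (1). ■

We turn to the minimum cut problem on a prescribed graph. Write $\operatorname{tw}(H)$ for the treewidth of $H$.

**Theorem 2.** *The least size of a scheme computing $\varphi_H$ is*

*(a) $2^{\Theta(n)}$ for the complete graph on $n$ vertices;*

*(b) at least $2^{\Omega(L^{2/3})}$ for the $L\times L$ grid;*

*(c) at least $2^{\Omega(\operatorname{tw}(H)^{1/14})}$ and at most $2^{O(\operatorname{tw}(H))}|V|$ for every graph $H$ with at least one edge.*

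**Proof.** Complete graphs are well joined, so (a) follows from (10) and from listing all sets $X$.

For (b) put
$$t=\lfloor L^{2/3}/2\rfloor,\qquad k=t/4,\qquad d=t^2/4,\qquad\eta=2^{-13}.$$
For large $L$ the grid contains $t$ disjoint $t\times t$ blocks. Declare each of them *heavy* or *light* by an independent fair coin. Then choose the vertices of $X$ independently, with probability $1-\eta$ in heavy blocks and $\eta$ elsewhere. Condition (i) of Lemma 2 holds. So does (ii), since the rows and columns avoiding $Z$ form a connected subgraph missing at most $k^2<d$ vertices.

For (iii) we use the Peierls argument. Except with probability $(3/4)^t$, some block is heavy for $X$ and light for $Y$. Condition on the coins and fix such a block. Its vertices fall outside $D=X\setminus Y$ independently, each with probability at most $2^{-12}$.

Suppose that $D$ contains fewer than $t/2$ disjoint left–right paths of the block. By Menger's theorem, some set separating the left side from the right has fewer than $t/2$ vertices in $D$. Such a separating set contains a top–bottom path in which diagonal steps are allowed (see [14, Chapter 2]). More than half of the first $t$ vertices of that path lie outside $D$. This event has probability at most $t\,8^t\,2^t\,2^{-6t}\le2^{-t}$. The same holds with the two directions exchanged.

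Hence, with probability at least $1-(3/4)^t-2^{1-t}\ge1-2^{-k}$, the set $D$ contains at least $t/2$ disjoint crossing paths of some block in each direction. Any two of these paths in different directions meet. If $|Z|\le k$, at least $t/4$ paths in each direction avoid $Z$. Let $\beta(Z)$ be the component of $H[D\setminus Z]$ containing all the paths which avoid $Z$. This assignment shows that $D$ is $(k,d)$-robust, and Lemma 2 gives (b).

For (c), let $H'$ be a minor of $H$ with $\nu$ vertices. Choose a representative vertex and a spanning tree in each branch set, and a representative of each edge of $H'$. Given an input $(a,c)$ for $H'$, put $a/\nu$ and $c/\nu$ on the representatives, capacity $1$ on the tree edges, and $0$ everywhere else. A set which cuts a tree edge has value at most $0$ in (3), so it is no better than the empty set. Thus $\varphi_H$ takes the value $\varphi_{H'}(a,c)/\nu$, and a scheme for $H$ gives one for $H'$ with one more step.

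By [1], there are constants $C_1,C_2$ such that, for $L\ge2$, treewidth at least $C_1L^9\log^{C_2}L$ forces an $L\times L$ grid minor. Since $2/27>1/14$, the lower bound follows from (b). The upper bound is given by the usual dynamic program over a tree decomposition, which uses only linear functions, sums and maxima. ■

Planarity therefore does not lead to small schemes. In contrast, without the vertex terms $a_v$ even the maximum cut problem of a planar graph reduces to matching [10].

**Corollary.** *Let $P$ be the convex hull of the common independent sets in Theorem 1. If $P$ is the convex hull of a union of affine images of faces of classical polytopes, then these classical polytopes have $2^{\Omega(n)}$ coordinates in total. In particular, $P$ is not a projection of a face of a matching polytope, or of a two-matroid intersection polytope, with $2^{o(n)}$ coordinates.*

**Proof.** Let $F$ be the face of $Q$ on which $b^0$ is maximized, with value $\beta_0$. For all $b$ in a given bounded set and a sufficiently large constant $\lambda$,
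$$\max_{y\in F}by=\max_{y\in Q}(b+\lambda b^0)y-\lambda\beta_0.$$
So the maximum of $w\in[0,1]^S$ over each affine image is computed by a scheme of size linear in the number of coordinates of $Q$. The largest of these values is $r(w)$, and Theorem 1 applies. ■

## 4. Concluding remarks

Theorem 1 gives a good example with three matroids which stays beyond two matroids when auxiliary elements, case distinctions, recursion and matchings are allowed.

The restrictions in the definition of a scheme matter. If computed optima may be subtracted, the minimum cut value can be obtained in polynomial size from sums and maxima alone, by the construction of Hertrich and Sering [12]. If the inputs may enter the constraints, a single maximum flow problem suffices. Input convex ReLU networks are schemes of size polynomial in the number of their neurons and inputs. So Theorem 1 also gives an exponential lower bound for such networks, for a function defined by a totally unimodular program of linear size.

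Several questions remain open. Our proof uses exact optimality and says nothing about approximation. We do not know whether the exponent in Theorem 2(c) can be made linear in the treewidth. Lemma 1 is the only place where the nature of the nonnegative polytopes $Q_i$ is used, so proving it for linear matroid parity would extend all our results to that problem. Finally, is there a minimax family of four matroids which needs exponential size even when minimax families of three matroids are allowed as steps?
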